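# Multiplayer Combinatorial Bandits Under Full Information Asymmetry with Adversarial Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer combinatorial bandits in which an adversary announces a new feasible set in every round. Each of $M$ players owns $K$ arms with stochastic rewards in $[0,1]$ and sees only its own reward. An infeasible joint action makes every reward zero. The players share a random seed but cannot exchange messages. For arbitrary feasible sets, we attain the centralized regret rate $O(M\sqrt{KT\log T})$, provided that each arm pays a positive reward with probability at least $\mathrm{poly}(M,K,\log T)/\sqrt T$. For downward-closed feasible sets, we obtain regret $\tilde O(M^5K^2\sqrt T)$ without this condition. We also show that the centralized rate is then unattainable in the worst case, and that regret can be linear if both assumptions are dropped. The algorithms are not computationally efficient.

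**Keywords:** multi-agent learning, combinatorial bandits, information asymmetry, time-varying constraints, regret analysis.

## 1 Introduction

In a combinatorial bandit, a learner repeatedly pulls a feasible set of arms and earns the sum of their rewards. The paper *Multiplayer Combinatorial Bandits Under Information Asymmetry*, cited here as [MCB], divides the arms among players who cannot talk to each other. In its hardest setting, Problem C, no player sees another's action or reward. That paper gives a gap-dependent guarantee for one fixed feasible set. It asks whether $\tilde O(\sqrt T)$ regret is possible, and it proposes time-varying feasible sets as a further direction.

Time variation is typical of the wireless systems that motivate the model. Devices arrive and leave, channels are withdrawn, and interference patterns move. A central controller is unaffected, because it can maximize upper confidence bounds (UCBs) over whichever set it is given.

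Separate players face a real obstacle. They can signal only by causing an *outage*, meaning an infeasible joint action, so the adversary decides who can signal to whom. A player who abstains hears nothing. A feasible set may never recur, so keeping one learner per set is useless. The players therefore hold different statistics, and none of them knows exactly what the others hold. Their disagreements cause accidental outages, which look the same as signals.

This leads to our question: *Can fully asymmetric players learn as fast as a central controller when an adversary rewrites the constraints in every round?* We show that they can, unless some arms almost never pay.

**Our Contribution** We assume rewards in $[0,1]$, publicly announced feasible sets, a shared seed, and outages that zero every observation.

**(1) The centralized rate for arbitrary feasible sets:** If every arm pays with probability at least $\mathrm{poly}(M,K,\log T)/\sqrt T$, the regret is $O(M\sqrt{KT\log T})$ (Corollary 6). This is optimal up to $\sqrt{\log T}$. The condition holds at all large horizons for any fixed instance with positive means. By comparison, the bounds of [MCB] for its easier Problems A and B, with a fixed set, have leading term $K^2M^{3/2}\sqrt{T\log T}$.

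**(2) All reward distributions under downward closure:** If withdrawing a player never breaks feasibility, the regret is $O(M^5K^2\sqrt T\log^3T)$ on every instance (Corollary 9). Neither this bound nor the previous one depends on the number or size of the feasible sets.

**(3) Limits:** For $M\ge3$ and $T\ge M^3K$, rarely paying arms force regret $\Omega(M^{3/2}\sqrt{KT})$, even under downward closure (Theorem 10). Without either assumption, regret can be linear (Remark 11).

Two tools drive the upper bounds. The first is a decomposition in which players who still need to coordinate can always signal to one another from nearly optimal actions. The second is a decoder whose delay does not depend on the number of accidental outages.

## 2 Related Works

**Combinatorial Bandits** Our index rule is the combinatorial UCB of Gai et al. (2012) and Chen et al. (2013), analyzed tightly by Kveton et al. (2015). Kleinberg et al. (2010) study changing action sets for a single learner. We borrow layered elimination from Auer (2002), and widening confidence intervals by a corruption budget from Lykouris et al. (2018).

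**Multiplayer Bandits** Signaling through deliberate collisions is the basis of Boursier and Perchet (2019). Shi et al. (2021) treat player-dependent rewards with collision sensing. Lugosi and Mehrabian (2022) and Huang et al. (2022) treat common means without sensing, and Gan (2026) treats adversarial rewards. These works keep one fixed collision constraint, under which only colliding players lose their rewards, so their models differ from ours. The closest work is [MCB]. We know of no published guarantee for its model with changing feasible sets.

**Knowledge in Distributed Systems** Halpern and Moses (1990) show that simultaneous coordination requires common knowledge, and Kuhn et al. (2010) study information spreading in adversarial dynamic networks. We tolerate disagreement and bound its total duration. Our decoder combines random coding with a counting argument in the style of Occam's razor (Blumer et al., 1987).

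## 3 Preliminaries

**Problem Structure** There are $d=MK$ arms, and $o(e)$ denotes the owner of arm $e$. A joint action is a vector $a\in\{0,\dots,K\}^M$, where $0$ means abstaining. We identify $a$ with its set of pulled arms. We write $(k,a_{-j})$ for the result of switching player $j$ to action $k$.

Reward vectors $X(t)\in[0,1]^d$ are i.i.d. over rounds, with arbitrary dependence across arms. Let
$$\mu_e=\mathbb E X_e(t),\qquad q_e=\Pr(X_e(t)>0)\ge\mu_e,\qquad \mu(a)=\sum_{e\in a}\mu_e .$$
At the start of round $t$, an adversary announces a nonempty set $\mathcal F_t$ of feasible joint actions. It may know the reward distribution and the entire past.

**Information Asymmetry** A player who pulls $e$ observes only $X_e(t)\mathbb 1\{a_t\in\mathcal F_t\}$. An abstaining player observes no reward. This is Problem C of [MCB], with the zero reward of an infeasible action taken to be what the players observe.

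**Coordination Mechanism** The players know $M$, $K$ and $T\ge2$. They agree beforehand on orderings, which resolve every tie and every use of "first" below. They also share a seed that supplies fresh common coins in each round. The adversary sees a round's coins only after choosing $\mathcal F_t$.

**Problem Variants** Section 4 allows arbitrary sets $\mathcal F_t$ and assumes a lower bound on every $q_e$. Section 5 drops that bound and assumes that each $\mathcal F_t$ is *downward closed*: subsets of feasible actions are feasible.

**Regret** The benchmark is the best action of each round:
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal F_t}\mu(a)-\mu(a_t)\mathbb 1\{a_t\in\mathcal F_t\}\Big).$$

## 4 Arbitrary Feasible Sets

Fix $\epsilon\in(0,1]$ and $\rho\in(0,1/3]$, and assume that $q_e\ge\epsilon$ for all $e$. Set
$$V=\lceil\log_2T\rceil+1,\qquad n=3MdV^2,\qquad Q=\Big\lceil\frac{24M^4d^3V^5}{\rho\epsilon}\Big\rceil,\qquad \delta_u=\sqrt{\frac{2V}{2^u}}+\frac Q{2^u}.$$
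The common coins make each round an *exploit*, *explore* or *signal* round, with probabilities $1-2\rho$, $\rho$ and $\rho$.

The *samples* of an arm are its observations in exploit and explore rounds. When arm $e$ reaches $2^u$ samples, for $u\in[V]$, its owner creates the *record* $(e,u)$. Its value $y\in\{0,\dots,T\}$ is the integer part of the sum of these samples, and its estimate is $w_{e,u}=y/2^u$. Records never change. Other players come to hold them by decoding signals.

### 4.1 Who must coordinate

A *cell* consists of a set $G$ of players, a nonempty family $\mathcal S$ of their joint actions, and a nonempty *shortlist* $D_j\subseteq[K]$ for each $j\in G$. An arm *appears* in the cell if some member of $\mathcal S$ uses it.

Player $j$ is *blocked* at $b\in\mathcal S$ if $(k,b_{-j})\notin\mathcal S$ for some $k\in D_j$. We call such a $k$ a *blocking arm*. For $i\ne j$, draw an edge $j\to i$ if $j$ is blocked at some $b\in\mathcal S$ with $b_i\neq0$. We use two operations on cells.

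**Split.** Delete the players who abstain throughout $\mathcal S$. They abstain in this round. If the remaining digraph is not strongly connected, take the first partition $G=A\sqcup B$ into nonempty parts with no edge from $B$ to $A$. Replace the cell by

- a cell on $A$ with family $\{b_A:b\in\mathcal S,\ b_A\ne0\}$, and
- a one-player cell with family $D_j$ for each $j\in B$.

Shortlists are unchanged. Repeat on $A$ until its digraph is strongly connected.

**Prune.** We are given estimates $w_e$ for the appearing arms and a tolerance $\delta$.

1. Let $w_j^*$ be the largest estimate among the appearing arms of player $j$.
2. Remove from $D_j$ the appearing arms with $w_e<w^*_j-2\delta$, unless this would empty $D_j$.
3. Put $\tilde w_e=w_j^*$ for the appearing arms left in $D_j$, and $\tilde w_e=w_e$ for the other appearing arms.
4. Keep the actions $b\in\mathcal S$ with $\tilde w(b)\ge\max_{\mathcal S}\tilde w-4M\delta$.

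In round $t$, the *root* is the cell with $G=[M]$, $\mathcal S=\mathcal F_t$ and $D_j=[K]$. Splitting it gives the cells of level $0$. A cell of level $v$ *needs* the records $(e,v+1)$ of its appearing arms. If these exist, we obtain its children by pruning with them at tolerance $\delta_{v+1}$ and then splitting.

Every cell of every level is strongly connected. Each level has at most one cell with several players. All levels are below $V$, because $2^V>T$.

A *front* is a collection obtained from the level-$0$ cells by repeatedly replacing a cell with its children. Its *product* consists of the joint actions in which each cell plays from its family and all other players abstain.

**Lemma 1** *Every action in the product of a front is feasible. If one blocked player switches from such an action to a blocking arm, the result is infeasible.*

**Lemma 2** *Suppose that all existing records satisfy $|w_{e,u}-\mu_e|\le\delta_u$. Then the product of every front contains an optimal action. Any two actions in the family of a level-$v$ cell differ in mean by at most $8M\delta_v$.*

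### 4.2 Signaling without agreement

Each player starts at its level-$0$ cell. While it holds all the needed records, it moves to its child cell or learns that it is deleted. Otherwise it *stops*. We say that it *reaches* the cells it visits. Two members of a cell may stop at different levels.

A *tag* is a tuple $(v,j,i,x)$ of a level, a sender, a listener and a record name $x=(f,u)$. There are $N=M^2dV^2$ tags. A player *attends* this tag in a given round if

- it reaches a level-$v$ cell in which $j\to i$ is an edge and $f$ appears, and
- either $u=v+1$ or it stops at that cell.

A signal round draws a uniform tag and a uniformly random function $\chi:\{0,\dots,T\}\to\{0,1\}$. For every tag, drawn or not, each player counts the earlier rounds in which it attended that tag while holding $x$. It *obeys* the drawn tag if it attends and this count is below $Q$.

A tag is *clean* if all of the following hold:

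- $i$ reaches a level-$v$ cell $\Gamma$;
- in each earlier cell reached by $i$, all members hold the needed records;
- all members of $\Gamma$ attend the tag;
- $j$ holds $x$.

The listener could check cleanliness if it knew who holds which records. It lacks this knowledge, so it tries every possibility. A *calendar* assigns to each pair of a player and a record a time in $[T+1]$, from which that player is deemed to hold that record. Given a calendar and the cells it has reached, the listener can label each past tag as clean or not.

---

**Algorithm 1** `mCombinatorialUCB-TV`, one player in round $t$

1. Descend the cells. If deleted, abstain unless step 4 applies. Otherwise let $\mathcal S$ be the family of the stopping cell.
2. **Exploit round.** Play your coordinate of $\arg\max_{b\in\mathcal S}\sum_{e\in b}U_e$. Here $U_e$ is the minimum of $1$ and of $w_{e,u}+\delta_u$ over the records of $e$ that you hold.
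3. **Explore round.** Take the first appearing arm whose needed record you lack. Play your coordinate of the first action of $\mathcal S$ that contains it.
4. **Signal round, obeying $(v,j,i,x)$.** Play your coordinate of the first action witnessing $j\to i$ in your level-$v$ cell. However, if you are $j$, hold $x$ with value $y$, and $\chi(y)=0$, play the first blocking arm instead.
5. **Signal round, not obeying.** Act as in an exploit round.
6. **Decoding.** If you obeyed as the listener, lack $x$, and saw a positive reward, log a *hit* for $x$. Accept $y$ as the value of $x$ if some calendar labels at least $n$ of your hits for $x$ clean, and the first $n$ of those all had $\chi(y)=1$.

---

A round is *discordant* if some tag is clean while its listener lacks its record. Otherwise it is *concordant*. This is determined before the round's coins are drawn.

**Lemma 3** *Suppose that every held record exists and is held with its true value.*

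*(a) Suppose that a clean tag is drawn and all members of its cell obey. Then the listener pulls an appearing arm, and the joint action is feasible exactly when $\chi(y)=1$ for the true value $y$.*

*(b) In a concordant round, the stopping cells form a front. All members of a stopping cell stop there and hold the same records of its appearing arms. If one player attends a tag $(v,j,i,x)$, then all members of its level-$v$ cell attend, and either all or none of them hold $x$.*

We call each of the following a *failure*:

- **(F1)** A player accepts a record that does not exist, or accepts a wrong value.
- **(F2)** The $Q$-th discordant round is played.
- **(F3)** For some $(e,u)$, the average of $X_e(t)$ over the first $2^u$ sample rounds of $e$ differs from $\mu_e$ by more than $\sqrt{2V/2^u}$.

**Lemma 4** *If $T\ge d$, a failure occurs with probability at most $3/T^2$.*

Calendars are what make this lemma possible. Repeating a signal until it outvotes the accidental outages would be circular, because slower decoding prolongs disagreement and so causes more outages. Here the required number $n$ of hits depends only on the number of calendars, and not on $Q$.

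### 4.3 Regret

**Theorem 5** *Suppose that $q_e\ge\epsilon$ for every arm. Against every adversary, Algorithm 1 satisfies*
$$R_T\le16M\sqrt{KTV}+32M^2V\sqrt{\rho KT}+C\,\frac{M^9K^4V^6}{\rho\epsilon},\tag{1}$$
*where $C$ is an absolute constant.*

The proof is in Appendix B. Fewer than $Q$ rounds are discordant. In the others, each stopping cell behaves like a central UCB learner, which gives the first term. Exploring and listening both use nearly optimal actions, which gives the second.

**Corollary 6** *Let $\epsilon_T=M^{10}K^4V^7/\sqrt T$. If $q_e\ge\epsilon_T$ for every arm, then Algorithm 1 with $\epsilon=\epsilon_T$ and $\rho=1/(3M^2V)$ satisfies*
$$R_T=O\big(M\sqrt{KT\log T}\big).$$

This follows by substitution in (1). The tuning uses only $M$, $K$ and $T$.

## 5 Downward-Closed Feasible Sets

We now allow arms that rarely or never pay. Their owners cannot listen through them, so we discard them. The other players must learn enough about which arms were discarded.

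Call $e$ *available* in round $t$ if $\{e\}\in\mathcal F_t$. Let $J_t(e)$ consist of $o(e)$ and the players who can *jam* $e$. Player $j\neq o(e)$ can jam $e$ if there are $b\in\mathcal F_t$ containing $e$ and $k\in[K]$ with $(k,b_{-j})\notin\mathcal F_t$.

To send a bit through $e$, everyone plays the first such $b$, except that the sender switches to $k$ if the bit is $0$. The owner of $e$ reads $1$ exactly when it sees a positive reward in some repetition. If the sender owns $e$, it already knows the bit and everyone abstains.

We use three kinds of task. Each lasts $L=\lceil15V/\epsilon\rceil$ rounds, which need not be consecutive.

| Task | Enabled when | Content |
|---|---|---|
| Test$(f)$ | $f$ is available | Pull $f$ alone. Its owner declares it *live* if at least $2\epsilon L$ rewards are positive. |
| Tell$(f,g)$ | $f,g$ are available and $o(f)\in J_t(g)$ | $o(f)$ sends the status of $f$ through $g$. |
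| Pass$(f,g,e)$ | Tell$(f,g)$ is enabled, $e$ is available and $o(g)\in J_t(e)$ | $o(g)$ forwards through $e$ the bit it read in Tell$(f,g)$. |

If some enabled task is unfinished, the round is a *setup round* and advances the first such task. Tests come before Tells, and Tells before Passes, so each bit is determined before it is sent. This schedule depends only on the announced sets and has at most $3d^3L$ rounds.

In any other round, let $\mathcal F_t^\circ$ be the feasible actions that use only live arms. Let $D_j^\circ$ be the live available arms of player $j$. Call $j$ *free* if $(k,b_{-j})\in\mathcal F_t$ for all $b\in\mathcal F^\circ_t$ and $k\in D_j^\circ$. If $H$ is the set of players who are not free, then
$$\mathcal F_t^\circ=\mathcal F_t^\circ|_H\times\prod_{j\notin H}(D_j^\circ\cup\{0\}).\tag{2}$$

**Lemma 7** *If $T\ge d$, the following hold with probability at least $1-T^{-2}$. Live arms have $q_e\ge\epsilon$, and the other tested arms have $q_e<4\epsilon$. In each non-setup round, every player knows whether it is free, and every member of $H$ knows $H$ and $\mathcal F_t^\circ|_H$.*

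**Algorithm 2** performs the setup rounds and runs Algorithm 1 in the other rounds, with new roots. If $H\neq\emptyset$, one root is the cell on $H$ with family $\mathcal F_t^\circ|_H$. Each free player with $D^\circ_j\ne\emptyset$ forms a root with family $D_j^\circ$. All shortlists start as $D_j^\circ$, and the remaining players abstain.

**Theorem 8** *Suppose that every $\mathcal F_t$ is downward closed. For every reward distribution on $[0,1]^d$, the regret of Algorithm 2 is at most the right side of (1) plus $TW_\epsilon$, where*
$$W_\epsilon=\sum_{j=1}^M\max\{\mu_e:\ o(e)=j,\ q_e<4\epsilon\}\le4M\epsilon,\qquad\max\emptyset=0.$$

**Corollary 9** *For downward-closed feasible sets, the players can guarantee*
$$R_T=O\big(M^5K^2\sqrt T\log^3T\big)$$
*on every instance.*

For this, take $\rho=1/3$ and $\epsilon=M^4K^2V^3/\sqrt T$. If this $\epsilon$ exceeds $1$, the trivial bound $R_T\le MT$ suffices.

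The tuning of Corollary 6 can also be used here. It gives regret $\mathrm{poly}(M,K,\log T)\sqrt T$ on every instance. For each fixed instance it gives the centralized rate at all large $T$, since $W_{\epsilon_T}$ is eventually zero.

## 6 Lower Bounds

Even a central controller has regret $\Omega(M\sqrt{KT})$ when $T\ge K\ge2$. To see this, give all players identical rewards and require all pulling players to use the same arm index. This scales a $K$-armed bandit by $M$, and that problem has regret $\Omega(\sqrt{KT})$ with means near $1/2$ (Auer et al., 2002). For $K=1$ and $M\ge2$, use two mutually exclusive groups of $\lfloor M/2\rfloor$ players. Thus Corollary 6 is optimal up to $\sqrt{\log T}$.

Its condition on $q_e$ also has the right order in $T$, up to logarithms.

**Theorem 10** *Let $M\ge3$, $m=\lfloor M/3\rfloor$, $T\ge m^2K$ and $\epsilon\in(0,1/4]$. There is a fixed sequence of downward-closed sets on which every algorithm, for some independent arms with all $q_e\ge\epsilon$, has*
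$$R_T\ge\min\Big\{\frac{\epsilon T}8,\ \frac{m^3K}{16\epsilon}\Big\}.$$
*For $T\ge M^3K$, the choice $\epsilon=\sqrt{m^3K/(2T)}$ gives $R_T=\Omega(M^{3/2}\sqrt{KT})$.*

**Remark 11 (Dropping both assumptions)** *Take $K=1$ and $\mathcal F_t=\{(1,0,1),(0,1,0)\}$, with means $(1,0,0)$ or $(0,1,0)$. Player 3 sees only zeros in both instances. It must pull in the first and abstain in the second, so one of them has regret at least $T/2$.*

## 7 Conclusions and Future Work

When no arm pays too rarely, players who see only their own rewards can match the centralized rate under adversarial feasible sets. Under downward closure, square-root regret with polynomial factors holds for all bounded rewards.

The worst-case factor in front of $\sqrt T$ lies between $M^{3/2}\sqrt K$ and $M^5K^2$, up to logarithms, and we have not determined it. Our decoder enumerates exponentially many calendars, so an efficient version is open. So are versions without a shared seed, and versions in which an outage affects only some players.

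## A Important Lemmas

### A.1 Proof of Lemma 1

Call a deletion, a partition or a pruning a *step*. A step replaces a family $\mathcal S$ by a product $\mathcal S'$ of new families, with deleted players abstaining. We check two properties.

- **(P1)** $\mathcal S'\subseteq\mathcal S$.
- **(P2)** If $b\in\mathcal S'$, $k$ is in the new shortlist of a remaining player $j$, and $(k,b_{-j})\in\mathcal S$, then $(k,b_{-j})\in\mathcal S'$.

Both are immediate for a deletion. For a pruning, (P1) is immediate. In (P2), the arm $k$ appears and has weight $w_j^*\ge0$, which is the largest weight of any action of $j$. The switch therefore does not decrease $\tilde w$, and the new action is kept.

For a partition, let $b\in\mathcal S$ with $b_A\ne0$. There is no edge from $B$ to $A$, so no player of $B$ is blocked at any action with this $A$-part. The players of $B$ can thus switch to arbitrary shortlisted arms one at a time, staying in $\mathcal S$. This proves (P1). Property (P2) is clear for $j\in B$. For $j\in A$, the switched action lies in $\mathcal S$ and has a nonzero $A$-part, so that part belongs to the new family.

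Shortlists only shrink. By induction over the steps, the product $\mathcal P$ of a front satisfies (P1) and (P2) with $(\mathcal F_t,\mathcal P)$ in place of $(\mathcal S,\mathcal S')$. The first property gives feasibility. A switch to a blocking arm leaves $\mathcal P$, so by the second it leaves $\mathcal F_t$. $\square$

### A.2 Proof of Lemma 2

We maintain the invariant that $D_j$ contains a *dominant* arm, whose mean is at least that of every appearing arm of $j$. This holds at the root and is preserved by Split. In Prune, a dominant arm either does not appear or has estimate at least $w_j^*-2\delta$. It therefore stays, and the exception for an emptied shortlist is never used.

It follows that $\mu_e-\delta\le\tilde w_e\le\mu_e+3\delta$. Let $b^*$ be best in $\mathcal S$. Then
$$\tilde w(b^*)\ge\mu(b^*)-M\delta\ge\max_{\mathcal S}\tilde w-4M\delta,$$
so $b^*$ is kept. Every kept action $b$ satisfies
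$$\mu(b)\ge\tilde w(b)-3M\delta\ge\tilde w(b^*)-7M\delta\ge\mu(b^*)-8M\delta.$$
By (P1), the product of the children lies in the pruned family. This proves the bound on differences for $v\ge1$. For $v=0$ it holds because $\delta_0\ge1$.

A deletion removes no action, so it remains to show that a partition keeps a best action. Give each player of $B$ its dominant arm. On $A$, use $b_A^*$ if it is nonzero, and any member of the new family otherwise. Means are nonnegative, so the result is at least as good as $b^*$. $\square$

### A.3 Proof of Lemma 3

(a) Let $\Gamma$ be the cell of the tag. Consider the front obtained by expanding the ancestors of $\Gamma$. Its other cells have one player each. By cleanliness, these players reach their cells, and the players outside the front know that they abstain.

No player outside $\Gamma$ attends, since $\Gamma$ is the only cell of its level with an edge. By (P1), each one-player cell of the front plays from its family. The members of $\Gamma$ play the witnessing action, except that $j$ switches to a blocking arm when $\chi(y)=0$. Lemma 1 gives the claim.

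(b) We show by induction on the level that if one member reaches a cell, then all members do, and they hold the same needed records. All members reach it by the hypothesis for its parent, or by definition at level $0$.

Suppose that a needed record $x$ is held by some members but not all. Strong connectivity gives an edge $j\to i$ from a holder to a non-holder. Then $(v,j,i,x)$ is clean, which contradicts concordance. This completes the induction.

Hence the members of a reached cell all stop or all continue, and the stopping cells form a front. If they stop, the same edge argument applies to every record of an appearing arm. The statement about attendance now follows from its definition. $\square$

### A.4 Proof of Lemma 4

Stop the process at the end of the first round that contains a failure. Every round played then satisfies the hypothesis of Lemma 3. We bound each type of failure in the stopped process.

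**(F1).** Fix a listener $i$, a record name $x$, a value $y$ and a calendar. Call a round a *trial* if $x$ does not currently exist with value $y$, and $i$ logs a hit for $x$ that the calendar labels clean.

When the tag names $x$, actions depend on $\chi$ only at the true value of $x$, if there is one. The calendar's label does not depend on $\chi$. So whether the round is a trial is determined without $\chi(y)$, which is a fresh fair coin. The probability that there are $n$ trials and the first $n$ all have $\chi(y)=1$ is therefore at most $2^{-n}$.

A false acceptance implies this event for some choice of $i$, $x$, $y$ and the calendar. Since $T+1\le2^V$ and $V\ge2$, its probability is at most
$$MdV\,(T+1)^{MdV+1}\,2^{-n}\le2^{MdV+V-2MdV^2}\le2^{-2V}\le T^{-2}.$$

**(F2).** Suppose that a player attends $(v,j,i,x)$ while it holds $x$ and $i$ does not. By Lemma 3(b), that round is discordant. Before any round of the stopped process, fewer than $Q$ rounds have been discordant. So as long as $i$ lacks $x$, all counts for this tag are below $Q$, and everyone who attends it obeys.

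By Lemma 3(a), every truly clean hit has $\chi(y)=1$ for the true value $y$. The actual acquisition times so far, with $T+1$ for records not yet held, form a calendar that labels all past hits correctly. Thus $i$ accepts a value for $x$ no later than its $n$-th truly clean hit for $x$. In total there are at most $MdVn$ truly clean hits.

Condition on the past and on $\mathcal F_t$ in a discordant round. Some clean tag has a listener who lacks its record. With probability at least $p=\rho\epsilon/(2N)$, this tag is drawn, $\chi(y)=1$, and the listener's reward is positive. This produces a truly clean hit. Since $Qp\ge4MdVn$, stochastic domination and the Chernoff bound give
$$\Pr(\mathrm{F2})\le\Pr\big(\mathrm{Bin}(Q,p)\le MdVn\big)\le e^{-Qp/8}\le T^{-2}.$$

**(F3).** Whether round $t$ samples $e$ is decided before $X(t)$ is drawn. The values $X_e(t)$ at successive sample rounds are therefore i.i.d. Hoeffding's inequality and a union bound give probability at most $2dVe^{-4V}\le T^{-2}$. $\square$

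## B Proofs of the Regret Bounds

### B.1 Proof of Theorem 5

If $T<d$, the bound follows from $R_T\le MT$. Otherwise use the stopped process of Appendix A.4. The omitted rounds cost at most $3M/T$ in expectation.

By Lemmas 1 and 3(b), concordant exploit and explore rounds are feasible. Hence, at the start of any round, fewer than $Q$ samples have been zeroed by outages. Rounding a sum loses less than one. As (F3) has not occurred, all records satisfy $|w_{e,u}-\mu_e|\le\delta_u$. So Lemma 2 applies and $U_e\ge\mu_e$.

**Discordant rounds.** These cost at most $MQ$. All rounds considered below are concordant.

**Exploit rounds.** Let $b_t$ be the joint action that would be played if round $t$ were an exploit round. It maximizes the sum of indices over the product of a front, and this product contains an optimal action. Its regret is therefore at most
$$\alpha_t=\sum_{e\in b_t}(U_e-\mu_e).$$
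The owner of $e$ belongs to the cell that uses $U_e$, and it holds every existing record of $e$. If $e$ has $s\ge2$ samples, then
$$U_e-\mu_e\le2\delta_{\lfloor\log_2s\rfloor}\le4\sqrt{V/s}+4Q/s.$$
For $s\le1$ the difference is at most $1$. Each pull adds a sample, and the final sample counts $s_e$ sum to at most $MT$. By Cauchy–Schwarz,
$$\sum_{t\text{ exploit}}\alpha_t\le\sum_e\big(2+8\sqrt{Vs_e}+4QV\big)\le8M\sqrt{KTV}+2d+4dVQ.\tag{3}$$

**Explore rounds.** Let $\beta_t$ be the sum of $8M\delta_v$ over the stopping cells, where $v$ is the level of the cell. By Lemma 2, an explore round costs at most $\beta_t$.

Let $n_v$ count the pairs of an explore round and a stopping cell of level $v$. Each pair adds a sample to an arm with fewer than $2^{v+1}$ samples, so $n_v\le d\,2^{v+1}$. Hence
$$n_v\delta_v\le2\sqrt{Vdn_v}+2dQ.$$
Also $\mathbb E\sum_vn_v\le M\rho T$. Cauchy–Schwarz over the $V$ levels and Jensen's inequality give
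$$\mathbb E\sum_{t\text{ explore}}\beta_t\le16M^2V\sqrt{\rho KT}+16MdVQ.\tag{4}$$

**Signal rounds.** For each player and tag, there are at most $Q$ rounds in which the player holds the tag's record and would obey the tag. Each tag is drawn with probability $\rho/N$. So the expected number of rounds in which a holder obeys is at most $\rho MQ$, and these cost at most $M^2Q$.

Consider any other signal round. If nobody obeys, the action is $b_t$. If a non-holder obeys, Lemma 3(b) shows that all members of its cell attend and none holds the record. Their counts are zero, so all of them obey. This cell is a stopping cell, either by the definition of attendance or because its members lack a needed record. It plays from its family, while the other cells follow $b_t$. In both cases the regret is at most $\alpha_t+\beta_t$.

The quantities $\alpha_t,\beta_t\ge0$ and concordance are determined before the coins are drawn. A signal round is no more likely than either other type. So these rounds cost in expectation at most the sum of the bounds (3) and (4).

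Adding the contributions gives
$$R_T\le16M\sqrt{KTV}+32M^2V\sqrt{\rho KT}+O(MdVQ),$$
which is (1). $\square$

### B.2 Proof of Lemma 7

By the Chernoff bound, a Test declares an arm with $q_e<\epsilon$ live with probability at most $e^{-\epsilon L/3}$. It rejects an arm with $q_e\ge4\epsilon$ with probability at most $e^{-\epsilon L/2}$. A bit sent through an arm with $q_e\ge\epsilon$ is misread with probability at most $e^{-\epsilon L}$. The total error probability is at most $3d^3e^{-5V}\le T^{-2}$. Assume that no such error has occurred.

Fix a non-setup round, so that all enabled tasks are finished. A player with no live available arm is free and knows it. Any other player chooses one of its live available arms $e$. From the Tells through $e$, it knows the status of every available arm owned in $J_t(e)$. It can therefore compute
$$A=\bigcup\{J_t(g):\ g\text{ is live and available},\ o(g)\in J_t(e)\}\ \supseteq\ J_t(e).$$
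From the Passes, it knows the status of every available arm owned in $A$.

We claim that every $j\notin A$ is free. Let $b\in\mathcal F_t^\circ$ and $k\in[K]$.

- Suppose that $b$ contains an arm $g$ owned in $J_t(e)$. Then $j\notin J_t(g)$, so $(k,b_{-j})$ is feasible.
- Otherwise, all players who pull in $(k,b_{-j})$ lie outside $J_t(e)$. Starting from $\{e\}$, add their arms one at a time. None of them can jam $e$, so each step stays feasible. Removing $e$ shows that $(k,b_{-j})$ is feasible.

Thus $\mathcal F_t^\circ$ factors as in (2) with $A$ in place of $H$. The player knows the factor $\mathcal F^\circ_t|_A$, which consists of the live feasible actions supported on $A$. A member of $A$ is free exactly when it is free within this factor. This determines $H$ and $\mathcal F_t^\circ|_H$. $\square$

### B.3 Proof of Theorem 8

Treat a setup error as a fourth type of failure, and stop the process there too. Appendices A and B.1 use only the following facts about the roots.

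1. Each player knows its root, if it has one, and at most one root has several players.
2. The product of the root families satisfies (P1) and (P2) relative to $\mathcal F_t$.
3. Each shortlist contains a dominant arm.
4. Every appearing arm has $q_e\ge\epsilon$.

Facts 1 and 4 follow from Lemma 7. Fact 2 follows from (2), because a feasible switch to a live arm stays in $\mathcal F_t^\circ$. Fact 3 holds because $D_j^\circ$ contains every appearing arm of $j$.

Those proofs therefore bound the regret in non-setup rounds against the best action in the product of the roots. By (2), this action is also best in $\mathcal F_t^\circ$. Removing the non-live arms from a best action of $\mathcal F_t$ keeps it feasible and loses at most $W_\epsilon$. Finally, setup rounds cost at most $3Md^3L$, which is absorbed in the last term of (1). $\square$

## C Proof of Theorem 10

**Construction.** Form $m$ pairs of players $(p,0),(p,1)$ for $p\in[m]$, and take $m$ further *weak* players. Draw $\theta$ uniformly from $\{0,1\}^{[m]\times[K]}$. Arm $k$ of player $(p,s)$ always pays $1$ if $s=\theta_{p,k}$, and always pays $1/2$ otherwise. All other arms are independent Bernoulli$(\epsilon)$.

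For a weak player $i$, let $\mathcal F^{i,p,k}$ consist of the actions that

- use only arm $k$ of the paired players and arm $1$ of player $i$,
- use at most one player from each pair, and
- do not use both $i$ and $(p,0)$.

This set is downward closed, and its optimal value is $m+\epsilon\theta_{p,k}$.

There is one phase for each weak player $i$. It announces each $\mathcal F^{i,p,k}$ exactly $r=\lfloor T/(m^2K)\rfloor\ge T/(2m^2K)$ times. Leftover rounds allow only the empty action.

An outage during a phase costs at least $m$. Say that $i$ makes a *mistake* if the indicator that it pulls arm $1$ differs from $\theta_{p,k}$. A mistake costs at least $\min\{\epsilon,\frac12-\epsilon\}=\epsilon$.

**Information.** Let $Y_i$ consist of all the algorithm's coins and all observations of player $i$. Let $O_i$ be the number of outages in phase $i$. Define a reference law for $Y_i$ in which each pull of arm $1$ during phase $i$ returns a fresh Bernoulli$(\epsilon)$ reward, and every other pull returns zero. This law does not depend on $\theta$.

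Under the true law the other pulls also return zero, since they are infeasible. Given $\theta$ and the player's past, a pull of arm $1$ in phase $i$ returns Bernoulli$((1-\pi)\epsilon)$, where $\pi$ is the conditional probability of an outage. By convexity, its divergence from the reference is at most $\pi\ln\frac1{1-\epsilon}\le2\pi\epsilon$.

Mutual information is at most the average divergence from any fixed reference law. The chain rule therefore gives
$$I(\theta;Y_i)\le2\epsilon\,\mathbb E O_i.\tag{5}$$

**Conclusion.** If the average mistake probability in phase $i$ is at least $1/4$, the phase costs at least $\epsilon mKr/4\ge\epsilon T/(8m)$.

Otherwise, guess each $\theta_{p,k}$ from the action of $i$ in a uniformly chosen round that announces $\mathcal F^{i,p,k}$. The average error of these guesses is below $1/4$. Let $h$ be the binary entropy in nats. Independence of the bits, Fano's inequality and concavity of $h$ give
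$$I(\theta;Y_i)\ge\sum_{p,k}I(\theta_{p,k};Y_i)\ge mK\big(\ln2-h(1/4)\big)\ge mK/8.$$
By (5), the phase then costs at least $m\,\mathbb EO_i\ge m^2K/(16\epsilon)$.

Summing over the $m$ phases proves the bound on average over $\theta$, and hence for some $\theta$. $\square$
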